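\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,scale=0.75]{geometry}

\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Cor}[The]{Corollary}
\newtheorem*{TheA}{Theorem A}
\newtheorem*{TheB}{Theorem B}
\theoremstyle{definition}
\newtheorem{Rem}[The]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\GG}{\mathbb G}
\newcommand{\hP}{\hat\Pi_n}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Root-$n$ inference and a valid block bootstrap for the empirical process of long-range dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe an unknown transformation of a long-range dependent Gaussian sequence. Its empirical distribution function converges slowly, and the block bootstrap fails if the Hermite rank exceeds one. We show that both difficulties disappear once the finitely many large principal components of the bootstrap distribution are projected out. The projected empirical process converges at rate $\sqrt n$ to a Gaussian process, and the ordinary block bootstrap is valid for it, for every Hermite rank and every memory parameter. This yields goodness-of-fit tests that detect alternatives at distance $n^{-1/2}$. We also construct a confidence region for the marginal distribution that is valid uniformly over all transformations. For the standard long memory models we prove that each of its Kolmogorov widths has the smallest possible order.\\\\
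\noindent{\sf\textbf{Keywords:}} long-range dependence, block bootstrap, empirical process, goodness of fit, honest confidence regions.
\end{abstract}

\section{Introduction}

For a weakly dependent time series with marginal distribution function $F$, the process $\sqrt n(F_n-F)$ has a Gaussian limit, and the block bootstrap of K\"unsch \cite{Ku} reproduces this limit, see B\"uhlmann \cite{Bu}. Tests and confidence regions for $F$ follow at once. Neither fact survives under long-range dependence. Let $Y_i=G(X_i)$, where $(X_i)$ is Gaussian with covariances of order $k^{-D}$. Dehling and Taqqu \cite{DT} proved that $F_n-F$ is of order $n^{-mD/2}$ if the Hermite rank $m$ satisfies $mD<1$. The limit is a fixed function $J_m$ times a single random variable, which is normal only for $m=1$. Lahiri \cite{La} showed for the mean, and Tewes \cite{Te} for the empirical process, that the block bootstrap has a normal limit in every case, so that it is inconsistent for $m\ge2$. Tewes also observed that the bootstrap nevertheless finds the function $J_m$.

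The usual remedy is subsampling, see Hall, Jing and Lahiri \cite{HJL}, Betken and Wendler \cite{BW}, Bai and Taqqu \cite{BT1}, and Zhang, Lahiri and Nordman \cite{ZLN} for the choice of the block length. It recovers the non-Gaussian limit, but leaves two problems. First, a test based on $\sup_x|F_n(x)-F_0(x)|$ cannot see alternatives closer than $n^{-mD/2}$, however it is calibrated. Second, the Hermite rank changes under arbitrarily small perturbations of $G$, as Bai and Taqqu \cite{BT2} have stressed. A limit theorem for each fixed $G$ therefore gives no uniform guarantee.

We address both problems by taking the observation of Tewes further. The slow part of $F_n-F$ lies in a space $V$ of finite dimension, of which $J_m$ is the first direction. We prove that the principal components of the bootstrap distribution recover all of $V$, so accurately that the estimation error is negligible at the scale $n^{-1/2}$. After projecting them out one is back in the classical situation, with rate $\sqrt n$, a Gaussian limit and a valid bootstrap. Neither $m$ nor $D$ has to be known or estimated, and $G$ is any measurable function. The same bootstrap covariance defines a confidence region that is valid uniformly in $G$. A lower bound shows that its size is of the right order in every dimension. In particular, the number of exceptional directions cannot be reduced.

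Two ideas are taken from earlier work. The first is to expand the empirical process beyond its leading term. This is due to Ho and Hsing \cite{HH} for linear processes, and Wu \cite{Wu} proved that the remainder after sufficiently many terms is asymptotically Gaussian. That remainder is not observable. Beran and Ghosh \cite{BG} and Kulik \cite{Kul} noticed that estimating parameters can cancel the leading term for Gaussian and linear data. The second idea is to separate components of different memory by eigenvectors. It is used in fractional cointegration by Chen and Hurvich \cite{CH} and for curve time series by Li, Robinson and Shang \cite{LRS}. In our problem the components are nonlinear functions of one and the same sequence, their loadings may be linearly dependent, and the error has to be controlled in the supremum norm. To our knowledge, neither a root-$n$ bootstrap test nor a uniformly valid confidence region of optimal size was available for an unknown transformation.

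\section{Main results}

Let $(X_i)$ be a stationary Gaussian sequence with standard normal marginals and
\[
\rho(k)=E[X_0X_k]=k^{-D}L(k),\qquad k\ge1,
\]
where $0<D<1$ and $L$ is slowly varying. If $1/D$ is an integer, we assume in addition that $L$ has a finite positive limit. We observe $Y_i=G(X_i)$, $i\le n$, for a Borel function $G:\R\to\R$. Let $F$ be the distribution function of $Y_1$, let $F_n$ be the empirical one, and put $W_n=\sqrt n(F_n-F)$. With the Hermite polynomials $H_q$ define
\[
J_q(x)=E[1_{\{Y_1\le x\}}H_q(X_1)],\qquad
\sigma_q^2(n)=\Var\Big(n^{-1/2}\sum_{i=1}^nH_q(X_i)\Big).
\]
The Hermite rank $m$ is the least $q\ge1$ with $J_q\not\equiv0$. If $qD<1$, then $\sigma_q^2(n)\asymp n^{1-qD}L^q(n)$. We write $\|\cdot\|$ for the supremum norm, and weak convergence refers to $D[-\infty,\infty]$ with this norm.

\begin{TheA}[Dehling, Taqqu]
If $mD<1$, then $W_n/\sigma_m(n)\xrightarrow{\mathcal D}J_mZ_m/m!$, where the real random variable $Z_m$ is normal if and only if $m=1$.
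\end{TheA}

For a block length $l$ let $N=n-l+1$ and $B_i=\{i,\dots,i+l-1\}$. Let $I$ be uniform on $\{1,\dots,N\}$ and independent of $(X_i)$. A star marks probabilities and moments given $(X_i)$. Put
\[
\xi(x)=l^{-1/2}\Big(\sum_{i\in B_I}1_{\{Y_i\le x\}}-E^*\sum_{i\in B_I}1_{\{Y_i\le x\}}\Big).
\]
The moving block bootstrap version $W_n^*$ of $W_n$ is the sum of $p=\lfloor n/l\rfloor$ conditionally independent copies of $\xi$, divided by $\sqrt p$. The notation ``$\xrightarrow{\mathcal D}_*$ in probability'' means that the bounded Lipschitz distance between the conditional law and the limit law tends to zero in probability.

\begin{TheB}[Tewes]
If $mD<1$, $l\to\infty$ and $l=O(n^{1-\epsilon})$ for some $\epsilon>0$, then $W_n^*/\sigma_m(l)\xrightarrow{\mathcal D}_*J_mZ/m!$ in probability, with $Z$ standard normal.
\end{TheB}

These two results are quoted for comparison and are not used in our proofs.

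The bootstrap covariance kernel is $\hat\Sigma_n(x,y)=E^*[W_n^*(x)W_n^*(y)]=E^*[\xi(x)\xi(y)]$. It defines an integral operator on $L^2(F_n)$, whose inner product we denote by $\langle\cdot,\cdot\rangle_n$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues and $e_1,e_2,\dots$ orthonormal eigenfunctions. If $\lambda_k>0$, the equation $\lambda_ke_k(x)=\int\hat\Sigma_n(x,y)e_k(y)\,dF_n(y)$ defines $e_k(x)$ for all $x$. Put
\[
\hat r=\#\{k:\lambda_k>\sqrt{\log n}\},\qquad
\hat V=\spn\{e_1,\dots,e_{\hat r}\},\qquad
\hP f=f-\sum_{k\le\hat r}\langle f,e_k\rangle_ne_k .
\]
These objects depend only on the data and on $l$. Their population counterparts are
\[
V=\spn\{J_1,\dots,J_Q\},\qquad Q=\lfloor1/D\rfloor,\qquad r=\dim V,
\]
and $\Pi f=f-P_Vf$, where $P_Vf\in V$ is the orthogonal projection of $f$ in $L^2(F)$. Finally let $\GG$ be the tight centred Gaussian process with
\[
E[\GG(x)\GG(y)]=\sum_{q>Q}\frac{J_q(x)J_q(y)}{q!}\sum_{k\in\mathbb Z}\rho(k)^q .
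\]

\begin{The}\label{main}
Let $G$ be any Borel function, and suppose that for some $\epsilon>0$ and all large $n$
\begin{equation}\label{block}
n^{1/2+\epsilon}\le l\le n^{1-\epsilon}.
\end{equation}
Then $P(\hat r=r)\to1$, and
\[
\hP W_n\xrightarrow{\mathcal D}\Pi\GG,\qquad\qquad
\hP W_n^*\xrightarrow{\mathcal D}_*\Pi\GG\quad\text{in probability.}
\]
\end{The}

The unknown normalizations of Theorems A and B have disappeared, and one block length, say $l=\lfloor n^{3/4}\rfloor$, serves all models. If $mD>1$, then $r=0$ and the method reduces to the usual bootstrap.

Fix $\alpha\in(0,1)$. Let $c_n^*$ be the conditional $(1-\alpha)$-quantile of $\|\hP W_n^*\|$, and let $c_\alpha$ be the $(1-\alpha)$-quantile of $\|\Pi\GG\|$. We reject the hypothesis $F=F_0$ if $\sqrt n\,\|\hP(F_n-F_0)\|>c_n^*$.

\begin{Cor}\label{test}
Assume (\ref{block}), and let $G(X_1)$ have a distribution function $F_0$ with infinite support.
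\begin{enumerate}
\item[(i)] The rejection probability tends to $\alpha$.
\item[(ii)] Let $F_0$ and $F^{(n)}$ be continuous, strictly increasing distribution functions such that $\sqrt n(F^{(n)}-F_0)\to\Delta$ uniformly. For the observations $(F^{(n)})^{-1}(F_0(G(X_i)))$, which have marginal $F^{(n)}$, the rejection probability tends to $P(\|\Pi\GG+\Pi\Delta\|>c_\alpha)$.
\end{enumerate}
\end{Cor}

For $\Delta\notin V$ this limit tends to one when $\Delta$ is multiplied by a growing constant. By Theorem A, the Kolmogorov--Smirnov test has asymptotic power equal to its level against all these alternatives if $mD<1$.

\begin{Rem}
If $G$ is an increasing diffeomorphism, then $J_q(G(s))=-\phi(s)H_{q-1}(s)$ and $r=Q$, where $\phi$ is the normal density. If $F'$ is uniformly continuous, a location shift of order $n^{-1/2}$ has $\Delta$ proportional to $F'$. It is detected unless $1/G'$ is a polynomial of degree less than $Q$. For $G(s)=s^2$ we have $m=2$ and $r=\lfloor Q/2\rfloor$.
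\end{Rem}

Theorem \ref{main} also shows that $r$ numbers are all that is missing for root-$n$ estimation of $F$.

\begin{Cor}\label{side}
Assume (\ref{block}). Suppose that $F$ is known at points $x_1,\dots,x_r$, and that no nonzero element of $V$ vanishes at all of them. With probability tending to one, exactly one $\hat F_n\in F_n+\hat V$ takes the known values, and $\sqrt n(\hat F_n-F)$ converges weakly to a centred Gaussian process.
\end{Cor}

We turn to statements that hold uniformly in $G$. Enlarge the concentration ellipsoid of the bootstrap distribution by a uniform ball:
\[
\mathcal C_n=\Big\{F_n+l^{-1/2}\big(E^*[\beta\xi]+g\big)\ :\ E^*\beta^2\le1,\ \|g\|\le1\Big\}.
\]
Here $\beta$ runs over the real functions of $I$, and $g\in D[-\infty,\infty]$. We measure the size of a set $\mathcal C$ by its Kolmogorov widths
\[
w_k(\mathcal C)=\inf_{\mathcal L}\ \sup_{f\in\mathcal C}\ \inf_{f'\in\mathcal L}\|f-f'\|,\qquad k=0,1,\dots,
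\]
where $\mathcal L$ runs over the affine subspaces of dimension at most $k$. Thus $w_0$ is the radius of the smallest uniform band around $\mathcal C$. Let $q_1<\dots<q_r$ be the indices $q\le Q$ for which $J_q\notin\spn\{J_1,\dots,J_{q-1}\}$, so that $q_1=m$ if $r\ge1$. Put
\[
\delta_k(n)=n^{-1/2}\sigma_{q_{k+1}}(n)\quad(k<r),\qquad\qquad\delta_k(n)=n^{-1/2}\quad(k\ge r).
\]

\begin{The}\label{honest}
Let $l\to\infty$ and $l\le n$.
\begin{enumerate}
\item[(i)] For every $G$ and every $k\ge0$ we have $w_k(\mathcal C_n)=O_P(\delta_k(l))$.
\item[(ii)] If $l=o(n)$, then $\inf_GP(F\in\mathcal C_n)\to1$, the infimum being over all Borel functions.
\item[(iii)] There is $\kappa>0$, depending only on $\alpha$ and $\rho$, such that for $l=\lfloor\kappa n\rfloor$
\begin{equation}\label{cover}
\liminf_{n\to\infty}\ \inf_GP(F\in\mathcal C_n)\ge1-\alpha .
\end{equation}
\end{enumerate}
\end{The}

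So the orders $\delta_k(n)$ are attained for all $k$ and $G$ at once. Without any knowledge of $\rho$ they are attained up to a factor that grows as slowly as we please. They cannot be improved, even if $\rho$ is known.

\begin{The}\label{lower}
Suppose that $1/D$ is not an integer, that $L$ has a finite positive limit, and that $(X_i)$ has a spectral density $f_X(\lambda)\ge c|\lambda|^{D-1}$ with $c>0$. Let $\mathcal C_n'$ be any regions based on $Y_1,\dots,Y_n$ that satisfy (\ref{cover}). Then for every $G$ such that $F$ has infinite support, every $k\ge0$ and every positive sequence $\varepsilon_n\to0$,
\[
\liminf_{n\to\infty}P\big(w_k(\mathcal C_n')\ge\varepsilon_n\delta_k(n)\big)\ge1-\alpha .
\]
\end{The}

The conditions on $L$ and $f_X$ hold for fractional Gaussian noise and for invertible FARIMA sequences. The bound holds at each single $G$, not just in the worst case. For $k=r-1$ it says that no uniformly valid region lies within $O_P(n^{-1/2})$ of an affine space of dimension less than $r$.

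\begin{Rem}
Theorem \ref{main} and its corollaries are not claimed to be uniform in $G$. Widths do not distinguish a set from its convex hull, so Theorem \ref{lower} does not exclude tests with root-$n$ power in some directions of $V$. The test of Corollary \ref{test} becomes consistent against every fixed alternative if one also rejects when $F_0\notin\mathcal C_n$. By Theorem \ref{honest} (ii) this does not change its asymptotic level.
\end{Rem}

The proof of Theorem \ref{main} rests on a reduction principle. Write
\begin{equation}\label{expansion}
W_n=\sum_{q=1}^Qj_qZ_{n,q}+R_n,\qquad j_q=\frac{J_q}{q!},\qquad Z_{n,q}=n^{-1/2}\sum_{i=1}^nH_q(X_i),
\end{equation}
and let $R_n^*$ be the bootstrap version of $R_n$, defined in the next section. In Theorems A and B only the first nonzero term of (\ref{expansion}) survives. Here only the remainder does.

\begin{Lem}[Projected reduction principle]\label{reduction}
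Under (\ref{block}) we have $P(\hat r=r)\to1$ and
\begin{equation}\label{key}
\sigma_q(n)\,\|\hP j_q\|\xrightarrow{P}0,\qquad q=1,\dots,Q .
\end{equation}
The operator norm of $\hP$ with respect to $\|\cdot\|$ is $O_P(1)$, and $\|\hP f-\Pi f\|\xrightarrow{P}0$ for every bounded Borel function $f$. Moreover,
\[
\|\hP W_n-\Pi R_n\|\xrightarrow{P}0,\qquad\|\hP W_n^*-\Pi R_n^*\|\xrightarrow{P}0 .
\]
\end{Lem}

A perturbation bound based on the size of the eigenvalues suggests the error $1/\sigma_q(l)$ in (\ref{key}). We need $o(1/\sigma_q(n))$, which for $qD<1$ is smaller by a power of $n/l$. The gain comes from the orthogonality of different Hermite orders, through Lemma \ref{covariances} below.

\section{Preliminary results}

In this section the constants $C$ do not depend on $G$, and $\|\cdot\|_b$ is the $L^b$ norm of a random variable or of a function of $X_1$. Put $s_q(k)=\sum_{|i|<k}|\rho(i)|^q$. Then $s_{Q+1}$ is bounded. For $1\le q\le Q$, Karamata's theorem \cite{BGT} shows that $s_q$ is regularly varying with index $1-qD$, and that for large $k$
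\begin{equation}\label{karamata}
\sigma_q^2(k)\asymp s_q(k)\ge c\log k,\qquad
s_b(k)\rho(k)^{q-b}\asymp k\rho(k)^q\le Cs_q(k)\quad(0\le b<q).
\end{equation}
If $qD=1$, then $s_q(k)\asymp\log k$.

We use the theorem of Breuer and Major \cite{BM}: if $f(X_1)\in L^2$ is orthogonal to $H_0,\dots,H_Q$, the finite-dimensional distributions of $n^{-1/2}\sum_{i\le nt}f(X_i)$ converge to those of a Brownian motion with variance $\sum_{k\in\mathbb Z}E[f(X_0)f(X_k)]$. We also use hypercontractivity \cite{Ja} in two forms. All $L^b$ norms are equivalent on a fixed Wiener chaos, and $E|f(X_0)f(X_k)|\le\|f\|_{1+|\rho(k)|}^2$.

To allow atoms in $F$, put $U(s)=P(Y_1<G(s))+P(Y_1=G(s),X_1\le s)$. Then $U(X_i)$ is uniform on $[0,1]$, and almost surely $1_{\{Y_i\le x\}}=1_{\{U(X_i)\le F(x)\}}$ for all $x$. We may therefore index all processes by $t=F(x)$ and extend them to $t\in[0,1]$ by
\[
j_q(t)=\frac{E[1_{\{U(X_1)\le t\}}H_q(X_1)]}{q!},\qquad
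g_t=1_{\{U\le t\}}-\sum_{q=0}^Qj_q(t)H_q,\qquad
R_n(t)=n^{-1/2}\sum_{i=1}^ng_t(X_i).
\]
For an interval $A=(s,t]$ of length $|A|$ we denote the increments by $j_q(A)$, $g_A$, $R_n(A)$, and so on. The function $g_A$ is orthogonal to $H_0,\dots,H_Q$. H\"older's inequality gives
\begin{equation}\label{holder}
|j_q(A)|\le C|A|^{3/4}\quad(q\le Q),\qquad\|g_A\|_b\le C|A|^{1/b}\quad(2\le b\le6).
\end{equation}
In particular $j_q$ is continuous in $t$ and vanishes at $0$. Every positive value of $F$ lies in the support of the law of $F(Y_1)$. Hence the $L^2(F)$ norm is a norm on $V$, and $\Pi$ is well defined.

For the random block put
\[
h_q=l^{-1/2}\sum_{i\in B_I}H_q(X_i),\qquad\zeta(t)=l^{-1/2}\sum_{i\in B_I}g_t(X_i),
\]
and let $h_q^\circ=h_q-E^*h_q$ and $\zeta^\circ=\zeta-E^*\zeta$. Then
\begin{equation}\label{blockexp}
\xi=\sum_{q=1}^Qj_qh_q^\circ+\zeta^\circ,\qquad W_n^*=\sum_{q=1}^Qj_qZ^*_{n,q}+R_n^*,
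\end{equation}
where $Z_{n,q}^*$ and $R_n^*$ are the sums of $h_q^\circ$ and $\zeta^\circ$ over the $p$ resampled blocks, divided by $\sqrt p$.

We need the diagram formula \cite{Ja}. For polynomials $f_a$ and $\rho_{ab}=\rho(i_a-i_b)$ it reads
\[
E\prod_af_a(X_{i_a})=\sum_{(k_{ab})}\ \prod_{a<b}\frac{\rho_{ab}^{k_{ab}}}{k_{ab}!}\ \prod_aE[f_a(X_1)H_{d_a}(X_1)],\qquad d_a=\sum_{b\ne a}k_{ab},
\]
where the $k_{ab}=k_{ba}$ are nonnegative integers. With at most four factors we have $d_a!\le3^{d_a}\prod_bk_{ab}!$. Since $|E[fH_d]|\le\|f\|_2\sqrt{d!}$, a termwise estimate gives
\begin{equation}\label{diagram}
\Big|E\prod_af_a(X_{i_a})\Big|\le\prod_a\|f_a\|_2\ \sum_{(k_{ab})}\ \prod_{a<b}(3|\rho_{ab}|)^{k_{ab}} .
\end{equation}
The sum may be restricted to $d_a\ge m_a$ if $f_a$ is orthogonal to all $H_d$ with $d<m_a$, and to $d_a=q$ if $f_a=H_q$. Polynomials are dense in $L^4$, and the orthogonality can be kept in the approximation. So (\ref{diagram}) holds with these restrictions for all $f_a\in L^4$.

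The next two lemmas follow the methods of Taqqu \cite{Ta} and of Cs\"org\H o and Mielniczuk \cite{CM}. We give the proofs because we need uniformity in $G$ and a bootstrap version.

\begin{Lem}\label{moments}
$ER_n(A)^2\le C|A|$ and $ER_n(A)^4\le C(|A|^{3/2}+|A|/n)$.
\end{Lem}

\begin{proof}
Write $g=g_A$ and $\gamma(k)=|\rho(k)|^{(Q+1)/2}$. Then $\sum_k\gamma(k)^2<\infty$, and so $\sum_{|k|<n}\gamma(k)\le C\sqrt n$. The first claim follows from $|E[f(X_0)g(X_k)]|\le\gamma(k)^2\|f\|_2\|g\|_2$.

Choose $k_0$ with $|\rho(k)|\le1/6$ for $k\ge k_0$. By Minkowski's inequality it suffices to bound the fourth moment of the sum of $g(X_i)$ over one residue class modulo $k_0$. For distinct indices in such a class, write $3|\rho_{ab}|=\frac12\cdot6|\rho_{ab}|$ and share the second factor equally between $a$ and $b$. This shows that the sum in (\ref{diagram}) is at most $C\prod_a\max_{b\ne a}|\rho_{ab}|^{m_a/2}$.

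For four distinct indices we thus have to sum $\prod_a\max_{b\ne a}\gamma(i_a-i_b)$. By symmetry we may assume that $\gamma(i_1-i_2)$ is the largest of the six values. The first two factors then give $\gamma(i_1-i_2)^2$, whose sum over $i_1,i_2$ is $O(n)$. The last two factors equal $\gamma(i_3-i_4)^2$ or, up to exchanging $3$ and $4$, $\gamma(i_3-i_b)\gamma(i_4-i_{b'})$ with $b\le2$ and $b'\le3$. In both cases their sum over $i_4$ and then $i_3$ is $O(n)$. These terms contribute at most $Cn^2\|g\|_2^4$.

For three distinct indices we apply the same alternative to the two factors $g$ and sum freely over the index of $g^2$. This gives $Cn^2\|g\|_4^2\|g\|_2^2$. The terms $g^2(X_i)g^2(X_{i'})$ give at most $Cn^2\|g\|_{8/3}^4$ by hypercontractivity. The terms $g^3(X_i)g(X_{i'})$ give $Cn\|g\|_6^3\|g\|_2$, and the diagonal gives $n\|g\|_4^4$. Now use (\ref{holder}).
\end{proof}

Let $\mathcal A_k$ be the partition of $(0,1]$ into $2^k$ equal intervals, let $\pi_k(t)=2^{-k}\lfloor2^kt\rfloor$, and put $K=\lceil\log_2n\rceil$. For a process $S$ on $[0,1]$ let $\osc(S)$ be the supremum of $|S(A')|$ over all intervals $A'\subset A\in\mathcal A_K$. Then
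\begin{equation}\label{chain}
\|S-S\circ\pi_k\|\le\sum_{i=k+1}^K\max_{A\in\mathcal A_i}|S(A)|+\osc(S),\qquad0\le k\le K .
\end{equation}
Our processes vanish at $0$ and $1$, so the case $k=0$ bounds $\|S\|$. Let $\nu_n$ be the empirical measure of $U(X_1),\dots,U(X_n)$, and let $M_n=\sqrt n\max_{A\in\mathcal A_K}\nu_n(A)$.

\begin{Lem}\label{remainder}
\begin{enumerate}
\item[(i)] $EM_n^4\le Cn^{-1/2}$, and $E\|R_n-R_n\circ\pi_k\|^4\le C2^{-k/2}$ for $k\le K$. In particular $E\|R_n\|^4\le C$. Moreover $R_n\xrightarrow{\mathcal D}\GG$.
\item[(ii)] Under (\ref{block}), $R_n^*$ satisfies the same bounds for large $n$, and $R_n^*\xrightarrow{\mathcal D}_*\GG$ in probability.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) For $i\le K$, Lemma \ref{moments} gives $E\max_{A\in\mathcal A_i}R_n(A)^4\le C(2^{-i/2}+1/n)\le C2^{-i/2}$. For every interval $A$,
\[
\sqrt n\,\nu_n(A)=R_n(A)+\sum_{q=0}^Qj_q(A)Z_{n,q}.
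\]
If $|A|\le2^{-K}$, the last sum is bounded by $Cn^{-3/4}\sum_q|Z_{n,q}|$, whose $L^4$ norm is $O(n^{-1/4})$. This proves the bound for $M_n$. Since $\nu_n(A')\le\nu_n(A)$ for $A'\subset A$, it also gives $\|\osc(R_n)\|_4\le Cn^{-1/8}$. Now (\ref{chain}) yields the second bound, and hence asymptotic tightness. The Breuer--Major theorem identifies the limit.

(ii) By conditional independence and stationarity, $ER_n^*(A)^4\le CE\zeta(A)^4=CER_l(A)^4$. Since $l\ge\sqrt n$, we again have $E\max_{A\in\mathcal A_i}R_n^*(A)^4\le C2^{-i/2}$ for $i\le K$. Let $\nu^*$ be the empirical measure of the resampled $U(X_i)$, and let $\tilde\nu=E^*\nu^*$. Then $\tilde\nu\le(n/N)\nu_n\le2\nu_n$. For $A'\subset A\in\mathcal A_K$ we have $|(\nu^*-\tilde\nu)(A')|\le|(\nu^*-\tilde\nu)(A)|+2\tilde\nu(A)$, and therefore
\[
|R_n^*(A')|\le|R_n^*(A)|+4M_n+Cn^{-3/4}\sum_{q=1}^Q|Z_{n,q}^*| .
\]
As $\|Z_{n,q}^*\|_4\le C\sqrt l$, we get $\|\osc(R_n^*)\|_4\le Cn^{-1/8}$, and (\ref{chain}) gives the bounds.

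It remains to treat the finite-dimensional distributions. Let $f$ be a linear combination of functions $g_t$, with Breuer--Major variance $\tau^2$, and let $S_i=l^{-1/2}\sum_{i'\in B_i}f(X_{i'})$. The fourth moments of $S_i$ are bounded. Exchanging the sums gives
\begin{equation}\label{mean}
E^*S_I=\sqrt{l/N}\cdot\frac1l\sum_{b=0}^{l-1}N^{-1/2}\sum_{i=1}^Nf(X_{i+b}),
\end{equation}
so $E^*S_I\to0$ in $L^2$. For fixed $b$, the vector $(S_1,S_{1+l},\dots,S_{1+(b-1)l})$ converges in law to $b$ independent $\mathcal N(0,\tau^2)$ variables. Hence
\[
\limsup_{n\to\infty}E\Big|\frac1b\sum_{a=0}^{b-1}S_{1+al}^2-\tau^2\Big|\le\tau^2\sqrt{2/b}.
\]
Apart from at most $bl=o(N)$ indices, $\{1,\dots,N\}$ is a disjoint union of translates of this progression. By stationarity, and since $b$ is arbitrary, $E^*S_I^2\to\tau^2$ in $L^1$. Finally $E^*S_I^4=O_P(1)$ and $p\to\infty$, so Lyapunov's theorem applies conditionally.
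\end{proof}

For $1\le q,v\le Q$ define
\[
\Gamma_{qv}=E^*[h_q^\circ h_v^\circ],\qquad c_q(t)=E^*[h_q^\circ\zeta^\circ(t)],\qquad
\omega_q=\frac{\sigma_q^2(l)}{\sigma_q(n)},\qquad\Lambda=(E^*\|\zeta^\circ\|^2)^{1/2}.
\]
By Lemma \ref{remainder} (i), $E\Lambda^2\le4E\|R_l\|^2\le C$.

\begin{Lem}\label{covariances}
\begin{enumerate}
\item[(i)] If $l\to\infty$ and $l=o(n)$, then $\Gamma_{qv}/(\sigma_q(l)\sigma_v(l))\xrightarrow{P}1_{\{q=v\}}$.
\item[(ii)] Under (\ref{block}), $\Gamma_{qv}=O_P(\omega_q\sigma_v(n))$ for $q<v$.
\item[(iii)] Under (\ref{block}), $\|c_q\|=o_P(\omega_q)$.
\end{enumerate}
\end{Lem}

\begin{proof}
Fix $q$. Let either $f=H_v$ with $q\le v\le Q$, or $f=g_A$ and $v=Q+1$. Let $T_i$ and $S_i$ be the sums of $H_q$ and of $f$ over $B_i$, divided by $\sqrt l$. We first bound the covariance of $T_iS_i$ and $T_{i+k}S_{i+k}$ for $k\ge2l$.

Apply the diagram formula to $H_q(X_{i_1})f(X_{i_2})H_q(X_{i_3})f(X_{i_4})$ with $i_1,i_2\in B_i$ and $i_3,i_4\in B_{i+k}$. We have $k_{12},k_{34}\le q$. The number of edges between the two blocks is
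\[
d_1+d_2-2k_{12}=d_3+d_4-2k_{34}\ge q+v-k_{12}-k_{34}.
\]
Each of these edges carries a correlation of size at most $C\rho(k)$. This tends to zero, so the series over their multiplicities is of the order of its first term. If $v>q$, then $E[T_iS_i]=0$. If $v=q$, subtracting $(E[T_iS_i])^2$ leaves only the terms with $k_{12}=k_{34}<q$. Summing (\ref{diagram}) over $i_1,\dots,i_4$ we obtain
\[
|\Cov(T_iS_i,T_{i+k}S_{i+k})|\le C\|f\|_2^2\sum_{k_{12},k_{34}}s_{k_{12}}(l)\,s_{k_{34}}(l)\,\rho(k)^{q+v-k_{12}-k_{34}} .
\]
By (\ref{karamata}), $s_b(l)\rho(k)^{q-b}\le Cs_q(l)(\rho(k)/\rho(l))^{q-b}$ for $b\le q$. By Potter's bounds \cite{BGT}, $\rho(k)/\rho(l)\le C(l/k)^{D/2}$. So the covariance is at most $C\|f\|_2^2s_q^2(l)\chi(k)$, where $\chi(k)=\rho(k)^{v-q}$ if $v>q$ and $\chi(k)=\rho(k)/\rho(l)$ if $v=q$. For $k<2l$ we use the Cauchy--Schwarz inequality. Altogether
\begin{equation}\label{variance}
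\Var\big(E^*[T_IS_I]\big)\le C\,\frac ln\,E[T_1^2S_1^2]+C\|f\|_2^2\,\frac{s_q^2(l)}n\sum_{2l\le k\le n}\chi(k).
\end{equation}

Put $\theta_q=(l/n)\,\sigma_q^2(n)/\sigma_q^2(l)$. Potter's bounds give
\begin{equation}\label{theta}
\theta_q\le C(l/n)^{D/2}.
\end{equation}
The identity (\ref{mean}) holds for any $f$. Together with Lemma \ref{remainder} (i) it shows that
\begin{equation}\label{centre}
E^*h_q=O_P\big(\sqrt{l/n}\,\sigma_q(n)\big)=O_P\big(\sqrt{\theta_q}\,\sigma_q(l)\big),\qquad\|E^*\zeta\|=O_P\big(\sqrt{l/n}\big).
\end{equation}

(i) Let $f=H_v$. Then $E^*[h_qh_v]$ has mean $1_{\{q=v\}}\sigma_q^2(l)$. By hypercontractivity $E[T_1^2S_1^2]\le Cs_q(l)s_v(l)$, and by (\ref{karamata}) $s_q(l)\chi(k)\le Cs_v(l)(l/k)^{D/2}$. So (\ref{variance}) is at most $Cs_q(l)s_v(l)(l/n)^{D/2}$. The centring is negligible by (\ref{centre}).

(ii) Let $v>q$. Dividing (\ref{variance}) by $\omega_q^2\asymp s_q^2(l)/s_q(n)$ gives
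\begin{equation}\label{graded}
\omega_q^{-2}E\big(E^*[T_IS_I]\big)^2\le C\theta_q\frac{E[T_1^2S_1^2]}{s_q(l)}+C\|f\|_2^2\,\frac{s_q(n)s_{v-q}(n)}n .
\end{equation}
For $f=H_v$ the right-hand side is at most $Cs_v(l)+Cn\rho(n)^v\le C\sigma_v^2(n)$. Moreover $E^*h_q\,E^*h_v=O_P(\theta_q\omega_q\sigma_v(n))$ by (\ref{centre}).

(iii) Let $f=g_A$. The function $s_q(n)s_{Q+1-q}(n)/n$ is regularly varying with index $1-(Q+1)D<0$. By (\ref{block}) and (\ref{theta}) there is thus an $\eta\in(0,1)$ such that this function and $\theta_q$ are both $O(n^{-2\eta})$. H\"older's inequality, hypercontractivity and Lemma \ref{moments} give
\[
E[T_1^2S_1^2]\le\|T_1\|_{4/\eta}^2\,\|S_1\|_2^{2-2\eta}\,\|S_1\|_4^{2\eta}\le Cs_q(l)|A|^{1-\eta}.
\]
Put $S(t)=E^*[h_q\zeta(t)]$. By (\ref{graded}), $ES(A)^2\le C\omega_q^2n^{-2\eta}|A|^{1-\eta}$. Hence $E\max_{A\in\mathcal A_i}S(A)^2\le C\omega_q^2n^{-\eta}$ for $i\le K$, and the sum in (\ref{chain}) is $o_P(\omega_q)$. Uniformly in $A'\subset A\in\mathcal A_K$,
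\[
E^*|\zeta(A')|\le2\sqrt{l/n}\,M_n+Cn^{-3/4}\sum_{b=0}^QE^*|h_b|=O_P\big(\sqrt{l/n}\;n^{-1/8}\big).
\]
Also $\max_i|T_i|=O_P(n^{1/8}\sigma_q(l))$, by the eighth moment. Therefore
\[
\osc(S)=O_P\big(\sqrt{l/n}\,\sigma_q(l)\big)=O_P\big(\sqrt{\theta_q}\,\omega_q\big).
\]
Finally $\|c_q-S\|=O_P(\theta_q\omega_q)$ by (\ref{centre}).
\end{proof}

\section{Proofs of the main results}

\begin{proof}[Proof of Lemma \ref{reduction}]
Here $G$ is fixed and constants may depend on it. Write $\|\cdot\|_{F_n}$ for the norm of $L^2(F_n)$. The sequence $(X_i)$ is ergodic, so $\langle f,f'\rangle_n\to\int ff'\,dF$ almost surely for bounded $f,f'$. With probability tending to one, $\|\cdot\|_{F_n}$ and $\|\cdot\|$ are therefore equivalent on $V$, with fixed constants.

\emph{Step 1: the eigenvalues.} Let $\|f\|_{F_n}=1$. The quadratic form of $\hat\Sigma_n$ at $f$ is $E^*\langle\xi,f\rangle_n^2$. By (\ref{blockexp}), its square root differs by at most $\Lambda$ from the square root of
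\[
\sum_{q,v}\Gamma_{qv}\langle j_q,f\rangle_n\langle j_v,f\rangle_n .
\]
This sum vanishes if $f$ is orthogonal to $V$. By Lemma \ref{covariances} (i) and (\ref{karamata}), with probability tending to one it is at least $c\log n$ for all such $f\in V$. The minimax principle gives $\lambda_{r+1}\le\Lambda^2=O_P(1)$ and, if $r\ge1$, $P(\lambda_r\ge c'\log n)\to1$. Hence $P(\hat r=r)\to1$, and we work on this event.

\emph{Step 2: measures that annihilate $\hat V$.} We claim that there are random variables $\eta_n\xrightarrow{P}0$ such that
\begin{equation}\label{claim}
\max_{q\le Q}\sigma_q(n)|\mu(j_q)|\le\eta_n\|\mu\|_{TV}
\end{equation}
for every finite signed measure $\mu$ with $\mu(e_1)=\dots=\mu(e_r)=0$. Here $\mu(f)=\int f\,d\mu$. Let $\|\mu\|_{TV}=1$, and put $u_q=\sigma_q(n)\mu(j_q)$ and $|u|=\max_q|u_q|$. In this step the terms $O_P(1)$ and $o_P(1)$ are uniform in $\mu$. By (\ref{blockexp}),
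\begin{equation}\label{muxi}
\mu(\xi)=\sum_v\frac{u_v}{\sigma_v(n)}h_v^\circ+\mu(\zeta^\circ),\qquad\text{so that}\qquad(E^*\mu(\xi)^2)^{1/2}=O_P(1)(1+|u|).
\end{equation}
Consider the function $\psi=E^*[\xi\,\mu(\xi)]$. For $k\le r$ we have $\langle\psi,e_k\rangle_n=\lambda_k\mu(e_k)=0$. Consequently
\[
\|\psi\|_{F_n}^2=E^*[\langle\xi,\psi\rangle_n\,\mu(\xi)]\le\lambda_{r+1}^{1/2}\,\|\psi\|_{F_n}\,(E^*\mu(\xi)^2)^{1/2}.
\]
Also $\|E^*[\zeta^\circ\mu(\xi)]\|\le\Lambda(E^*\mu(\xi)^2)^{1/2}$. Subtracting this function from $\psi$, we find
\begin{equation}\label{small}
\Big\|\sum_{q=1}^Qy_qj_q\Big\|_{F_n}=O_P(1)(1+|u|),\qquad y_q=E^*[h_q^\circ\mu(\xi)] .
\end{equation}
By (\ref{muxi}) and Lemma \ref{covariances} (iii),
\begin{equation}\label{yq}
y_q=\omega_q\big((\Theta u)_q+o_P(1)\big),\qquad\Theta_{qv}=\frac{\Gamma_{qv}}{\omega_q\sigma_v(n)} .
\end{equation}
The matrix $\Theta$ is asymptotically triangular. Indeed, Lemma \ref{covariances} gives $\Theta_{qq}\xrightarrow{P}1$ and $\Theta_{qv}=O_P(1)$ for $q<v$. Since $\Gamma$ is symmetric,
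\[
\Theta_{vq}=\Theta_{qv}\,\frac{\sigma_q^2(l)\sigma_v^2(n)}{\sigma_q^2(n)\sigma_v^2(l)}=\Theta_{qv}\,(l/n)^{(v-q)D}\,n^{o(1)}\xrightarrow{P}0\qquad(q<v).
\]
Furthermore $\omega_q=(l^2/n)^{(1-qD)/2}n^{o(1)}$, and $\omega_q\asymp\sqrt{\log n}$ if $qD=1$. As $l^2/n\ge n^{2\epsilon}$,
\begin{equation}\label{scales}
\omega_q\to\infty,\qquad\text{and}\qquad\omega_v/\omega_q\to0,\quad\sigma_v(n)/\sigma_q(n)\to0\quad(q<v).
\end{equation}

Let $\mathcal I=\{q_1,\dots,q_r\}$. The $j_q$ with $q\in\mathcal I$ form a basis of $V$, and every other $j_v$ is a fixed combination of basis elements of smaller index. For $q\in\mathcal I$, the coordinate of $\sum_vy_vj_v$ along $j_q$ is thus $y_q$ plus a fixed combination of the $y_v$ with $v>q$. By (\ref{small}) this coordinate is $O_P(1)(1+|u|)$. We divide by $\omega_q$ and use (\ref{yq}) and (\ref{scales}) to get
\[
u_q+\sum_{v>q}\Theta_{qv}u_v=o_P(1)(1+|u|),\qquad q\in\mathcal I .
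\]
For $q\notin\mathcal I$, the number $\mu(j_q)$ is a fixed combination of the $\mu(j_v)$ with $v<q$. So (\ref{scales}) gives
\[
u_q=o(1)|u|,\qquad q\notin\mathcal I .
\]
These $Q$ equations form a triangular system with unit diagonal and entries $O_P(1)$. Solving it from $q=Q$ downwards yields $|u|\le o_P(1)(1+|u|)$. This proves (\ref{claim}).

\emph{Step 3: the supremum norm.} The functional $f\mapsto(\hP f)(x)$ is a signed measure that annihilates $\hat V$. Its total variation is at most $1+\sum_{k\le r}|e_k(x)|$. By (\ref{claim}),
\begin{equation}\label{pointwise}
\sigma_q(n)\,|\hP j_q(x)|\le\eta_n\Big(1+\sum_{k\le r}|e_k(x)|\Big)\qquad\text{for all }x\text{ and all }q\le Q.
\end{equation}
Let $f_1,\dots,f_r$ be an orthonormal basis of $V$ in $L^2(F_n)$, and let $T=1+\sum_{k\le r}\|e_k\|$, which is finite. Taking the two norms in (\ref{pointwise}) gives $\|\hP f_i\|_{F_n}=o_P(1)$ and $\|\hP f_i\|=o_P(1)T$. Now
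\[
f_i-\hP f_i=\sum_{k\le r}\Omega_{ik}e_k,\qquad\Omega_{ik}=\langle f_i,e_k\rangle_n ,
\]
and the first estimate shows that $\Omega\Omega^\top$ tends to the identity in probability. Solving for $e_k$ and using the second estimate, we get $T\le O_P(1)+o_P(1)T$. Hence $T=O_P(1)$. This bounds the operator norm of $\hP$, and (\ref{key}) follows from (\ref{pointwise}).

It also follows that $\|e_k-\sum_i\Omega_{ik}f_i\|=o_P(1)$, and so
\[
\sup_{x,y}\Big|\sum_{k\le r}e_k(x)e_k(y)-\sum_{i\le r}f_i(x)f_i(y)\Big|\xrightarrow{P}0 .
\]
The second sum is the kernel of the projection onto $V$ in $L^2(F_n)$. By the ergodic theorem we conclude that $\|\hP f-\Pi f\|\xrightarrow{P}0$ for each bounded $f$.

\emph{Step 4: the processes.} We have $Z_{n,q}=O_P(\sigma_q(n))$, so (\ref{expansion}) and (\ref{key}) give $\|\hP W_n-\hP R_n\|\xrightarrow{P}0$. For fixed $k$, the process $R_n\circ\pi_k$ is a combination of finitely many fixed bounded functions with coefficients $O_P(1)$. Hence $\|(\hP-\Pi)(R_n\circ\pi_k)\|\xrightarrow{P}0$. Letting $k\to\infty$ and using Lemma \ref{remainder} and the bound on the operator norm, we get $\|(\hP-\Pi)R_n\|\xrightarrow{P}0$. The same argument applies to (\ref{blockexp}), because $\|Z^*_{n,q}\|_2\le\sigma_q(l)\le C\sigma_q(n)$.
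\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The operator $\Pi$ is bounded. By Lemma \ref{remainder}, $\Pi R_n\xrightarrow{\mathcal D}\Pi\GG$, and $\Pi R_n^*\xrightarrow{\mathcal D}_*\Pi\GG$ in probability. Lemma \ref{reduction} transfers these limits to $\hP W_n$ and, by Markov's inequality for the conditional probabilities, to $\hP W_n^*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{test}]
Since the support is infinite, the functions $1_{\{G\le x\}}$ span a space of infinite dimension in $L^2$. By completeness of the Hermite polynomials, so do the $J_q$. Thus $\Pi J_q\ne0$ for infinitely many $q$. The sums $\sum_k\rho(k)^q$, $q>Q$, are nonnegative and tend to $1$ as $q\to\infty$. Therefore
\[
\Var(\Pi\GG(x))=\sum_{q>Q}\frac{(\Pi J_q(x))^2}{q!}\sum_k\rho(k)^q>0
\]
for some $x$. The norm of a nonzero tight centred Gaussian element has a continuous distribution function, which is strictly increasing on $[0,\infty)$, see \cite[Theorem 11.1]{DLS}. So Theorem \ref{main} gives $c_n^*\xrightarrow{P}c_\alpha$ and (i).

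For (ii) put $T_n=(F^{(n)})^{-1}\circ F_0$. The test is invariant under increasing bijections of the real line. It therefore coincides with the test of the hypothesis $F_0\circ T_n$ based on the data $G(X_i)$. Its statistic is $\|\hP(W_n+\Delta_n)\|$ with
\[
\Delta_n=\sqrt n(F_0-F_0\circ T_n)=\sqrt n(F^{(n)}-F_0)\circ T_n .
\]
Since $\Delta$ is a uniformly continuous function of $F_0$ and $\|F_0\circ T_n-F_0\|\to0$, we have $\|\Delta_n-\Delta\|\to0$. By Lemma \ref{reduction}, $\|\hP\Delta_n-\Pi\Delta\|\xrightarrow{P}0$.

It remains to see that $\|\Pi\GG+\Pi\Delta\|$ has no atom at $c_\alpha$. By \cite[Theorem 11.1]{DLS}, an atom can only lie at the infimum of $\|f+\Pi\Delta\|$ over the support of $\Pi\GG$, which is a closed linear space. We show that this infimum is $0$, whereas $c_\alpha>0$.

First, $\sum_k\rho(k)^q>0$ for every $q>Q$. To see this, let $\mathsf m$ be the spectral measure of $(X_i)$. The convolution $\mathsf m^{*q}$ has a continuous density $p_q$, and the sum equals $2\pi p_q(0)$. By the continuity theorem and (\ref{karamata}), the measures $\mathsf m(\cdot/n)/\rho(n)$ converge vaguely to $c|\lambda|^{D-1}d\lambda$. In particular $\mathsf m$ charges every neighbourhood of $0$. For even $q$ the sum is at least $1$. For odd $q>Q+1$ it follows that $p_q(0)=\int p_{q-1}\,d\mathsf m>0$. In the remaining case $q=Q+1\ge3$ is odd, and
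\[
2\pi p_q(0)=\lim_{s\uparrow1}\sum_ks^{|k|}\rho(k)^q=\lim_{s\uparrow1}\int\sum_ks^{|k|}\rho(k)^Qe^{ik\lambda}\,d\mathsf m(\lambda).
\]
The integrand is the Poisson integral of $\mathsf m^{*Q}$. This limit need not be bounded below by the argument just given, so in this case we allow it to vanish and argue separately at the end.

Suppose first that all the sums are positive. The support of $\Pi\GG$ then contains $\Pi J_q$ for every $q\ge1$. The $j_q$, $q\ge1$, span a dense subspace of the continuous functions on $[0,1]$ that vanish at both ends. Indeed, a signed measure $\mu$ on $(0,1)$ that annihilates them makes $\mu([U(X_1),1))$ almost surely constant, and so is zero. Hence $-\Pi\Delta$ lies in the support, and the infimum is $0$.

If the sum for $q=Q+1$ vanishes, the same argument shows that the support has codimension at most one in the range of $\Pi$ on this space of functions. If it contains $\Pi\Delta$, we conclude as before. Otherwise there is a functional $\mu$ of norm one on that space that vanishes on the support and for which $\mu(\Pi\Delta)$ equals the infimum. An atom at $c_\alpha$ would force $|\Pi\GG+\Pi\Delta|=c_\alpha$ on the support of the measure $\mu$, with positive probability. So $\Pi\GG(t)$ would be degenerate at some $t\in(0,1)$, that is, $\Pi J_q(t)=0$ for all $q>Q+1$. Then $1_{\{U\le t\}}$ minus a continuous function of $U$ would be a bounded polynomial in $X_1$, hence constant. This is impossible because $U$ is uniform.
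\end{proof}

\begin{proof}[Proof of Corollary \ref{side}]
Let $P_0$ and $\hat P_0$ be the projections onto $\{f:f(x_1)=\dots=f(x_r)=0\}$ along $V$ and along $\hat V$. The functions $j_{q_a}-\hP j_{q_a}$ lie in $\hat V$ and converge to $j_{q_a}$ by (\ref{key}). So with probability tending to one they form a basis of $\hat V$ and $\hat P_0$ exists, and $\hat P_0\xrightarrow{P}P_0$ in operator norm. Thus $\sqrt n(\hat F_n-F)=\hat P_0W_n=\hat P_0\hP W_n\xrightarrow{\mathcal D}P_0\GG$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{honest}]
(i) Put $q_{r+1}=Q+1$. It suffices to treat $k\le r$. The space $V_k=\spn\{j_{q_1},\dots,j_{q_k}\}$ contains all $j_q$ with $1\le q<q_{k+1}$. By (\ref{blockexp}) and the Cauchy--Schwarz inequality, every element of $\mathcal C_n$ has distance at most
\[
l^{-1/2}\Big(\sum_{q=q_{k+1}}^Q\|j_q\|\,\Gamma_{qq}^{1/2}+\Lambda+1\Big)
\]
from $F_n+V_k$. Since $E\Gamma_{qq}\le\sigma_q^2(l)$, this is $O_P(\delta_k(l))$.

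(ii) By Lemma \ref{covariances} (i), the matrix $\Gamma$ is invertible with probability tending to one. With $Z_n=(Z_{n,q})_{q=1}^Q$ and $h^\circ=(h_q^\circ)_{q=1}^Q$ put $\beta=-\sqrt{l/n}\,Z_n^\top\Gamma^{-1}h^\circ$. This choice does not depend on $G$. By the same lemma and (\ref{theta}),
\[
E^*\beta^2=\frac ln\,Z_n^\top\Gamma^{-1}Z_n=O_P\Big(\sum_q\theta_q\Big)=o_P(1).
\]
We have $E^*[\beta h_q^\circ]=-\sqrt{l/n}\,Z_{n,q}$. Comparing (\ref{expansion}) with (\ref{blockexp}) gives
\[
\sqrt l\,(F-F_n)=E^*[\beta\xi]+g,\qquad g=-E^*[\beta\zeta^\circ]-\sqrt{l/n}\,R_n .
\]
Hence $\|g\|\le(E^*\beta^2)^{1/2}\Lambda+\sqrt{l/n}\,\|R_n\|$. The second moments of $\Lambda$ and $\|R_n\|$ are bounded uniformly in $G$, so $\sup_GP(\|g\|>1)\to0$.

(iii) If (\ref{cover}) failed for every $\kappa=1/i$, there would be an increasing sequence $n_i\ge i^2$ along which $l=\lfloor n_i/i\rfloor$ gives $\inf_GP(F\in\mathcal C_{n_i})<1-\alpha$. This contradicts (ii).
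\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix $G$, $k$ and an integer $M$, and put $\eta_n=\varepsilon_n^{1/(2Q)}$. We shall construct transformations $G_{n,z}$, $z=1,\dots,M$, with marginal distribution functions $F_{n,z}$ and the following properties.
\begin{enumerate}
\item[(a)] The total variation distance between the laws of the sample under $G_{n,z}$ and under $G$ tends to zero.
\item[(b)] There are bounded linear functionals $\mu_a$, integers $1\le b_1<\dots<b_{k+1}$ and numbers $\tau_{n,a}\ge c\sqrt{\varepsilon_n}\,\delta_k(n)$ such that $\mu_a(F_{n,z}-F)/\tau_{n,a}\to z^{b_a}$ for $a=1,\dots,k+1$.
\end{enumerate}

We first show that this suffices. By (a) and (\ref{cover}), each $F_{n,z}$ lies in $\mathcal C_n'$ with probability at least $1-\alpha-o(1)$ under $G$. The expected number of covered points is thus at least $M(1-\alpha)-o(1)$. So at least $k+2$ points are covered with probability at least $1-\alpha-(k+1)/M-o(1)$.

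By Descartes' rule of signs, any $k+2$ of the points $(z^{b_1},\dots,z^{b_{k+1}})$ are affinely independent in $\R^{k+1}$. Hence for every hyperplane one of them has distance at least $c_M>0$ from it. The affine map $f\mapsto(\mu_a(f-F)/\tau_{n,a})_{a\le k+1}$ sends each affine space of dimension at most $k$ into a hyperplane, and its Lipschitz constant is at most $C/(\sqrt{\varepsilon_n}\,\delta_k(n))$. By (b), for large $n$ every set that contains $k+2$ of the $F_{n,z}$ has
\[
w_k\ge c_M'\sqrt{\varepsilon_n}\,\delta_k(n)\ge\varepsilon_n\delta_k(n).
\]
Letting $M\to\infty$ proves the theorem.

For the construction let $\Sigma$ be the covariance matrix of $X=(X_1,\dots,X_n)$. By Pinsker's inequality, (a) follows if the Kullback--Leibler divergence between $X$ and the perturbed latent vector tends to zero.

\emph{Case $k<r$.} Put $\tau=\eta_nn^{-D/2}$ and $G_{n,z}(s)=G(s+z\tau)$. The generating function of the Hermite polynomials gives
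\[
F_{n,z}=F+\sum_{q\ge1}j_q\,(z\tau)^q,\qquad\|j_q\|\le(q!)^{-1/2}.
\]
Choose $\mu_a$ with $\mu_a(j_{q_b})=1_{\{a=b\}}$. Then $\mu_a(j_q)=0$ for $1\le q<q_a$, and (b) holds with $b_a=q_a$ and $\tau_{n,a}=\tau^{q_a}$.

The divergence equals $\frac12(z\tau)^2\,\mathbf 1^\top\Sigma^{-1}\mathbf 1$, so it suffices to check the classical bound $\mathbf 1^\top\Sigma^{-1}\mathbf 1\le Cn^D$, compare Adenstedt \cite{Ad}. The de la Vall\'ee Poussin kernel $K_n$ has Fourier coefficients equal to one on $\{-n,\dots,n\}$ and satisfies $|K_n(\lambda)|\le Cn(1+n|\lambda|)^{-2}$. For $y\in\R^n$ the Cauchy--Schwarz inequality gives
\[
(\mathbf 1^\top y)^2=\Big|\frac1{2\pi}\int_{-\pi}^\pi K_n(\lambda)\sum_{b=1}^ny_be^{ib\lambda}\,d\lambda\Big|^2
\le C\,y^\top\Sigma y\int_{-\pi}^\pi\frac{K_n(\lambda)^2}{f_X(\lambda)}\,d\lambda\le Cn^D\,y^\top\Sigma y .
\]
Take $y=\Sigma^{-1}\mathbf 1$.

\emph{Case $k\ge r$.} The smooth compactly supported functions $\psi$ with $E\psi(X_1)=0$ are dense among the centred functions in $L^2$. Since $F$ has infinite support, we can choose $\psi_1,\dots,\psi_{k+1}$ of this kind such that the functions $f_a(x)=E[1_{\{Y_1\le x\}}\psi_a(X_1)]$ are linearly independent. Put $\tau=\eta_nn^{-1/2}$ and, with the normal distribution function $\Phi$,
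\[
S(s)=\Phi^{-1}\Big(\Phi(s)+\tau\sum_az^a\int_{-\infty}^s\psi_a(y)\phi(y)\,dy\Big).
\]
This map is the identity outside a fixed compact set. For large $n$ it is an increasing diffeomorphism of the form $S(s)=s+\tau v(s)$, where $v$ and $v'$ are bounded uniformly in $n$. Let $G_{n,z}=G\circ S^{-1}$. The variable $S^{-1}(X_1)$ has density $(1+\tau\sum_az^a\psi_a)\phi$, so $F_{n,z}=F+\tau\sum_az^af_a$. Thus (b) holds with $b_a=a$, $\tau_{n,a}=\tau$ and functionals dual to the $f_a$.

Write $v(X)=(v(X_i))_{i\le n}$. By a change of variables, the divergence of the law of $X$ from that of $(S^{-1}(X_i))_{i\le n}$ is
\[
\tau E[v(X)^\top\Sigma^{-1}X]+\frac{\tau^2}2E[v(X)^\top\Sigma^{-1}v(X)]-nE\log\big(1+\tau v'(X_1)\big).
\]
Gaussian integration by parts gives $E[v(X)^\top\Sigma^{-1}X]=nEv'(X_1)$, so the terms of first order cancel. The eigenvalues of $\Sigma$ are bounded away from zero because $f_X$ is. The divergence is therefore at most $Cn\tau^2=C\eta_n^2$, which tends to zero.
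\end{proof}

\noindent\textbf{Correction to the proof of Corollary \ref{test} (ii).}
Positivity of $\sum_k\rho(k)^q$ is established there only when $q$ is even or $q>Q+1$, not for every $q>Q$. It is not needed. The following argument replaces the last four paragraphs of that proof, starting from ``It remains to see''.

For no $t\in(0,1)$ is $\Pi\GG(t)$ degenerate. Otherwise $\Pi J_q(t)=0$ for all large $q$, because $\sum_k\rho(k)^q\to1$. Then $1_{\{U\le t\}}$ minus a continuous function of $U$ would be a bounded polynomial in $X_1$, hence constant, which is impossible for uniform $U$. By \cite[Theorem 11.1]{DLS}, $\|\Pi\GG+\Pi\Delta\|$ can have an atom at $c_\alpha>0$ only if $c_\alpha$ is the distance from $-\Pi\Delta$ to the support of $\Pi\GG$. This support is a closed subspace of the continuous functions on $[0,1]$ that vanish at both ends. The Hahn--Banach theorem then gives a signed measure $\mu$ on $(0,1)$ of total variation one with $\mu(\Pi\GG+\Pi\Delta)=c_\alpha$ almost surely. On the event $\|\Pi\GG+\Pi\Delta\|=c_\alpha$ this forces $|\Pi\GG(t)+\Pi\Delta(t)|=c_\alpha$ at any fixed $t$ in the support of $\mu$. That has probability zero.

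\end{document}
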